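# Timely-Coordinated Response: A Short Proof of Optimality and Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely-coordinated response problem, agents must react to an external input at times whose pairwise differences obey prescribed bounds. Gonczarowski gave two optimal ways to choose the response times of a full-information solution. One uses δ-common knowledge and assumes at least two responding agents. The other uses path-traversing centipedes and assumes a shared clock. He also showed that the two agree.

We derive all three statements from one short argument. Its main point is that containing a centipede is a monotone property of a set of events, so an agent can decide whether it knows this property by testing its own causal past. There may be infinitely many agents. In discrete time, the proof starts from the definition of a run. In continuous time, it uses the assumptions on runs made in the original work and, as there, optimality requires that the earliest response times exist.

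## 1 Introduction

A timing constraint makes an agent depend on actions that it may never see. Before acting, it must be sure that its partners will act in time, and they must be equally sure of theirs.

### 1.1 An Informal Example

**Example 1.1.** A sensor reports an alarm to a pump and to a valve. Each report takes at most five seconds, there are no other channels, and the clock is shared. The valve must open no later than two seconds after the pump starts.

Suppose that the alarm occurs at time 0 and both reports arrive at time 1. The early arrival at the valve is outside the pump's causal past. If we delete it, we obtain a run that looks the same to the pump, and in which the valve hears of the alarm only at time 5. So the pump must wait until time 3.

If the valve depended on a further agent, it would reason in the same way inside the reduced run, and delete more events. We will see that a centipede certifies exactly that the alarm survives such a sequence of deletions.

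### 1.2 Overview

The main result of Gonczarowski's thesis [5] has three parts: the centipede response logic is optimal (Corollary 6.35 there), the δ-common-knowledge response logic is optimal (Corollary 7.31), and the two are equivalent (Theorem 8.1). We state them, with their hypotheses, as Theorem 3.4.

In [5], the two optimality statements have separate proofs. The first uses a calculus of subruns and retainable sets, built on a lemma quoted from Ben-Zvi and Moses. As noted in [5], the two statements together force equal response times, and this is the shortest earlier route that we know. To identify the two conditions directly, [5] proves stability results, passes to a second fixed-point operator, expands it by Kleene's theorem, and quotes the correspondence between nested knowledge and centipedes. Gonczarowski and Moses [6] later streamlined the fixed-point half.

We make two simplifications.

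1. We define centipedes in a bare set of events instead of in a run. The causal analysis then splits into a lemma about runs that does not mention centipedes, and a lemma about centipedes that does not mention runs (Section 4).
2. We prove optimality once, for the greatest tuple of facts satisfying three conditions. Both response logics are this tuple (Section 5).

This removes the subrun calculus, one of the two optimality proofs, the second operator with its stability results, and Kleene's theorem. No knowledge-gain theorem is quoted.

Several ingredients are inherited. Delaying everything outside a causal past, and cutting a causal path at its last early delivery, are ideas of Ben-Zvi and Moses [1, 2], in the tradition of Chandy and Misra [4]. Lemma 4.3 is a one-step form of their knowledge-gain theorem [3, Theorem 5] together with its converse. Steps 1 and 2 of Section 5 condense arguments from [5, Chapter 7] and [6, Theorem 4.6 and Corollary 5.3]. The use of suffixes in Step 3 is from [5].

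## 2 The Model and the Problem

### 2.1 Runs and Protocols

We use the model of [5]. The set of times $\mathbb T$ is $\mathbb N\cup\{0\}$ or $\mathbb R_{\ge0}$. In the first case, all finite bounds below are integers. Appendix A gives the additional assumptions for the second case.

An arbitrary set of agents communicates over directed channels. Channel $(i,j)$ has a bound $b(i,j)\in(0,\infty]$. A message sent on it at time $s$ is delivered once, at a time $u$ with $s<u\le s+b(i,j)$. The delivery is *early* if $u<s+b(i,j)$. There are also *external inputs*. Each is observed by a fixed agent and occurs at most once in a run.

Inputs and deliveries are *events*. An event includes its time, and a delivery also includes its channel, content and sending time. Inputs and early deliveries are *nondeterministic* (ND), and $\mathit{ND}(r)$ is the set of ND events of a run $r$.

A protocol determines an agent's new state and actions from its previous state and the events it observes. In a *shared-clock* model it may also use the time. In discrete time, every choice of initial states, inputs and legal delivery times generates a run.

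Agents act at every time in the discrete model, and at least whenever they observe an event in the continuous one. In a *full-information* protocol, an agent's state determines all that it has observed and done. Whenever it acts, it sends this state to all its neighbours, along with the time if the clock is shared.

### 2.2 Knowledge

Fix a protocol, with set of runs $R$. A *fact* is a set of points $(r,t)\in R\times\mathbb T$. Two points are *indistinguishable* to $i$ if $i$ has the same state at both and, in a shared-clock model, their times are equal.

The fact $K_i y$ holds at a point if $y$ holds at all points indistinguishable from it to $i$. A fact $y$ is *local* to $i$ if $y=K_i y$, that is, if it is a union of indistinguishability classes. For $\varepsilon\in[-\infty,\infty]$, put

$$\circledcirc^{\le\varepsilon}y=\{(r,t) : (r,t')\in y\text{ for some }t'\le t+\varepsilon\},\qquad \Diamond y=\circledcirc^{\le\infty}y.$$

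All these operators are monotone. The fact $K_i y$ is local to $i$ and is contained in $y$.

### 2.3 Timely-Coordinated Response

Fix an external input $\tilde e$, called the *trigger*, a set $I$ of agents, and values $\delta(i,j)\in[-\infty,\infty]$ for distinct $i,j\in I$. Let $\psi$ be the fact "$\tilde e$ has occurred". Thus $\Diamond\psi$ says that the current run is *triggered*.

**Definition 2.1 (Solution).** A protocol *solves* the problem if no agent of $I$ responds in an untriggered run, and in each triggered run $r$ every $i\in I$ responds exactly once, at a time $\mathsf t_r(i)$, with

$$\mathsf t_r(j)\le \mathsf t_r(i)+\delta(i,j)\qquad\text{for all distinct } i,j\in I.$$

**Definition 2.2 (Optimal Response Logic).** Let $P$ be a full-information solution. A *response logic* is a tuple $\bar y=(y_i)_{i\in I}$ of facts, with $y_i$ local to $i$. It tells $i$ to respond at the first time that $y_i$ holds. States and messages remain those of $P$. The logic is *optimal* if it solves the problem and no agent responds later under it than under $P$, in any run.

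## 3 The Two Response Logics

### 3.1 Background: Syncausality

The following notions are those of [2, 5], with a set of events in place of a run.

A *node* is an agent-time pair. There is a *guaranteed link* from $(i,t)$ to $(i,t')$ for each $t'\ge t$, and to $(j,t+b(i,j))$ for each channel $(i,j)$ with a finite bound. A delivery links its sending node to its receiving node. For a set $E$ of ND events, an *$E$-path* is a finite path made of guaranteed links and deliveries from $E$.

We write $e\rightsquigarrow_E\theta$ if an $E$-path leads from the node that observes $e$ to the node $\theta$. We write $e\dashrightarrow\theta$ if guaranteed links suffice. For two events, $e\rightsquigarrow_E e'$ means that $e=e'$, or that $e'$ is a delivery sent from a node $\theta$ with $e\rightsquigarrow_E\theta$. The *past* of $\theta$ in $E$ is

$$\pi_\theta(E)=\{e\in E : e\rightsquigarrow_E\theta\}.$$

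A delivery that is not early follows a guaranteed link. Hence, for $E=\mathit{ND}(r)$, the relation $\rightsquigarrow_E$ is the syncausality relation of $r$.

**Definition 3.1 (Centipede).** Let $n\ge0$. A *centipede in $E$* for the nodes $(\theta_1,\dots,\theta_n)$ is a sequence $e_1,\dots,e_{n+1}\in E$ such that $e_{n+1}$ is an occurrence of $\tilde e$ and

$$e_{m+1}\rightsquigarrow_E e_m\dashrightarrow\theta_m\qquad(1\le m\le n).$$

For $n=0$, this is just an occurrence of the trigger. A centipede remains one if $E$ is enlarged or the times of the $\theta_m$ are increased.

**Definition 3.2 (Path-Traversing Centipede).** A *$\delta$-path* is a sequence $\bar p=(p_1,\dots,p_n)$ in $I$, with $n\ge1$, in which $p_m\ne p_{m+1}$ and $\delta(p_m,p_{m+1})<\infty$ for all $m<n$. Its *end nodes* at time $t$ are $\theta_m=(p_m,t_m)$, where

$$t_1=t,\qquad t_{m+1}=t_m+\delta(p_m,p_{m+1}).$$

The fact $z_{\bar p}$ holds at $(r,t)$ if $\mathit{ND}(r)$ contains a centipede for these end nodes. It fails if some $t_m$ is negative. Put

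$$x_i=\bigcap_{\bar p\,:\,p_1=i}z_{\bar p}.$$

### 3.2 Background: δ-Common Knowledge

Tarski's theorem [8] states that a monotone map $f$ on a complete lattice has a greatest fixed point, which lies above every $y$ with $y\le f(y)$. Extending the approach of Halpern and Moses [7], the thesis applies it to $I$-tuples of facts, ordered by coordinatewise inclusion.

**Definition 3.3 (δ-Common Knowledge).** Let $\bar C=(C_i)_{i\in I}$ be the greatest fixed point of the map

$$f(\bar y)_i=\bigcap_{j\in I\setminus\{i\}}\circledcirc^{\le\delta(i,j)}K_j(\psi\cap y_j),$$

and put $k_i=K_iC_i$.

### 3.3 The Theorem

**Theorem 3.4 (Gonczarowski [5]).** *Let $P$ be a full-information solution, and evaluate all facts in its runs.*

1. *If $|I|\ge2$, then $\bar k$ is an optimal response logic.*
2. *In a shared-clock model, $\bar x$ is an optimal response logic.*
3. *If both hypotheses hold, then $k_i=x_i$ for every $i\in I$. In particular, the two logics prescribe the same responses in every run.*

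*In continuous time, we assume the axioms of Appendix A. Parts 1 and 2 then also presuppose that the first times in Definition 2.2 exist whenever the facts hold in a run, and that agents can respond at those times.*

**Remark 3.5.** The thesis also assumes $|I|\ge2$ for its fixed-point analysis (Section 7.2 there), and excludes unattained first times (footnote to Remark 4.8).

Its statements assume solvability and pass to a full-information solution, which exists because full-information agents can simulate any protocol. In discrete time, full-information protocols differ only in their responses, so part 3 applies to all of them. In continuous time they may also differ in their timers, and part 3 covers those that solve the problem under some response logic. The proof of [5, Theorem 8.1] has the same scope, since it uses a property established for the runs of a solution.

## 4 Knowledge and the Causal Past

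The first lemma says that, given full information and a shared clock, an agent's past is the least set of ND events compatible with its state, up to any finite horizon.

**Lemma 4.1 (Least Set of Events).** *Let $r$ be a run of any protocol, let $\theta=(i,t)$ be a node, and let $B=\pi_\theta(\mathit{ND}(r))$.*

1. *For every time $h\ge t$, there is a run $r'$ in which $i$ has the same state and actions at $t$ as in $r$, and in which every input, and every early delivery up to time $h$, belongs to $B$.*
2. *For a full-information protocol with a shared clock, $B\subseteq\mathit{ND}(r')$ for every run $r'$ in which $i$ has the same state at $t$ as in $r$.*

*Proof.* (1) In continuous time this is immediate from the axioms, as shown in Appendix A. Suppose that time is discrete.

Let $D$ be the set of nodes from which an $\mathit{ND}(r)$-path leads to $\theta$. Call an input or message *kept* if in $r$ it is received at a node of $D$. Generate $r'$ from the initial states of $r$ by the following rules.

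- Only the kept inputs occur, at their original times.
- A kept message, if sent, is delivered at its original time.
- Any other message, sent at time $s$ with bound $b$, is delivered at $s+b$ if $b<\infty$, and at $\max(s,h)+1$ otherwise.

We show by induction on time that each node $\alpha\in D$ observes the same events in both runs. The earlier nodes of the same agent lie in $D$, so its state and actions then agree as well.

The inputs at $\alpha$ agree by construction. A message received at $\alpha$ in $r$ comes from an earlier node of $D$, so it is also sent in $r'$, and is received there at $\alpha$. Suppose that a message that is not kept reaches $\alpha$ in $r'$. The time of $\alpha$ is at most $h$, so this message follows a guaranteed link, and hence comes from an earlier node of $D$. It is therefore sent in $r$ too. There it arrives no later than $\alpha$, and thus at a node of $D$. So it is kept, a contradiction.

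In particular, the state and actions at $\theta$ agree. The inputs of $r'$, and its early deliveries up to $h$, are all kept, and so belong to $B$.

(2) The *history* of a node $(j,s)$ is the set of events that $j$ observes up to time $s$. Consider a link of an $\mathit{ND}(r)$-path. We claim that if its end has the same history in $r$ and $r'$, then so does its start.

For a link between nodes of one agent this is clear. For a delivery, the message carries the sender's state. For a link from $(j,s)$ to $(l,s+b(j,l))$, all messages that $j$ sent to $l$ up to time $s$ have arrived, marked with their sending times. Since $j$ reports each event when it observes it, these messages determine the history of $(j,s)$.

The history of $\theta$ is the same in both runs. Following a path backwards from $\theta$ to any $e\in B$ shows that $e$ occurs in $r'$. ∎

**Lemma 4.2 (Removing a Leg).** *Let $n\ge1$. A set $E$ of ND events contains a centipede for $(\theta_1,\dots,\theta_n)$ iff $\pi_{\theta_1}(E)$ contains a centipede for $(\theta_2,\dots,\theta_n)$.*

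*Proof.* ⇒: The events of the centipede and the paths between them join into one $E$-path to $\theta_1$. So these events, and all deliveries on that path, lie in $\pi_{\theta_1}(E)$. Discard $e_1$.

⇐: Let $e_2,\dots,e_{n+1}$ be the given centipede. As $e_2\in\pi_{\theta_1}(E)$, an $E$-path leads from $e_2$ to $\theta_1$. Let $e_1$ be the last delivery on it, or $e_2$ if there is none. Then $e_2\rightsquigarrow_E e_1\dashrightarrow\theta_1$. ∎

Together, these lemmas identify one more leg with one more level of knowledge.

**Lemma 4.3.** *For a full-information protocol with a shared clock, every $i\in I$ and every $\delta$-path $(i,\bar p)$ satisfy*

$$z_{(i)}=K_i\Diamond\psi,\qquad z_{(i,\bar p)}=K_i\circledcirc^{\le\delta(i,p_1)}z_{\bar p}.$$

*Proof.* Fix $(r,t)$, and let $\theta_1=(i,t),\theta_2,\dots,\theta_n$ be the end nodes of the path on the left. If one of them has a negative time, both sides fail. Otherwise, call a set of ND events *good* if it contains a centipede for $(\theta_2,\dots,\theta_n)$.

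In both identities, the right side says that $\mathit{ND}(r')$ is good for every run $r'$ in which $i$ has the same state at $t$ as in $r$. By Lemma 4.2, the left side says that $B=\pi_{\theta_1}(\mathit{ND}(r))$ is good.

If $B$ is good, then so is each such $\mathit{ND}(r')$, by Lemma 4.1(2). Conversely, take $r'$ from Lemma 4.1(1), with $h$ the latest time of an end node. A centipede in $\mathit{ND}(r')$ for $(\theta_2,\dots,\theta_n)$, with its connecting paths, uses only the trigger and ND events up to time $h$. All of these lie in $B$, so $B$ is good. ∎

We also note that, with or without a shared clock,

$$K_i\Diamond\psi\subseteq\psi. \tag{1}$$

Indeed, if $K_i\Diamond\psi$ holds at $(r,t)$, then the run $r'$ of Lemma 4.1(1) is triggered. Its trigger belongs to $B$, and so occurs in $r$ by time $t$.

## 5 Optimality and Equivalence

*Proof of Theorem 3.4.* Call a tuple $\bar y$ of facts *admissible* if, for every $i\in I$,

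$$y_i=K_iy_i,\qquad y_i\subseteq\Diamond\psi,\qquad y_i\subseteq\circledcirc^{\le\delta(i,j)}y_j\quad\text{for all }j\in I\setminus\{i\}.$$

Let $\rho_i$ be the fact "$i$ has responded under $P$". Since $P$ is a full-information solution, $\bar\rho$ is admissible and $\Diamond\psi\subseteq\Diamond\rho_i$ for all $i$.

**Step 1: A greatest admissible tuple $\bar y$ is an optimal response logic.**

As $y_i\subseteq\Diamond\psi$, nobody responds in an untriggered run. As $\rho_i\subseteq y_i$, each agent responds in each triggered run, no later than under $P$. If $i$ responds at $t$, then $y_j$ holds by time $t+\delta(i,j)$, so $j$ responds by then.

**Step 2: If $|I|\ge2$, then $\bar k$ is the greatest admissible tuple.**

Each $k_i$ is local to $i$. For every $j\ne i$, the equation $\bar C=f(\bar C)$ gives

$$k_i\subseteq C_i\subseteq\circledcirc^{\le\delta(i,j)}K_j(\psi\cap C_j)\subseteq\Diamond\psi\cap\circledcirc^{\le\delta(i,j)}k_j.$$

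At least one such $j$ exists, so $\bar k$ is admissible.

Let $\bar y$ be admissible. By (1), $y_j=K_jy_j\subseteq K_j\Diamond\psi\subseteq\psi$, so $K_j(\psi\cap y_j)=y_j$. Thus $\bar y\le f(\bar y)$, whence $\bar y\le\bar C$ and $y_i=K_iy_i\subseteq k_i$.

**Step 3: With a shared clock, $\bar x$ is the greatest admissible tuple.**

Let $\bar y$ be admissible. We show that $y_{p_1}\subseteq z_{\bar p}$ for every $\delta$-path, by induction on its length. By Lemma 4.3, the base case and the induction step are

$$y_i=K_iy_i\subseteq K_i\Diamond\psi=z_{(i)},$$

$$y_i=K_iy_i\subseteq K_i\circledcirc^{\le\delta(i,p_1)}y_{p_1}\subseteq K_i\circledcirc^{\le\delta(i,p_1)}z_{\bar p}=z_{(i,\bar p)}.$$

Hence $\bar y\le\bar x$, and in particular $\bar\rho\le\bar x$.

It remains to check that $\bar x$ is admissible. By Lemma 4.3, $x_i$ is an intersection of facts local to $i$, so it is local to $i$. Also, $x_i\subseteq z_{(i)}\subseteq\Diamond\psi$. Now let $j\ne i$.

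- If $\delta(i,j)=\infty$, then $x_i\subseteq\Diamond\psi\subseteq\Diamond\rho_j\subseteq\Diamond x_j$, as required.
- If $\delta(i,j)<\infty$, let $(r,t)\in x_i$. For each $\delta$-path $\bar p$ starting at $j$, discard the first event of a centipede for $(i,\bar p)$ at time $t$. This shows that $(r,t+\delta(i,j))\in z_{\bar p}$. Hence $(r,t+\delta(i,j))\in x_j$.

Steps 1 and 2 prove part 1, and Steps 1 and 3 prove part 2. Part 3 holds because a greatest element is unique. ∎

## 6 Deriving Previous Results

The main intermediate results of [5] are not needed above, but they follow quickly.

**The nested-knowledge formula.** By (1), $K_i\Diamond\psi=K_i\psi$. Under the hypotheses of Theorem 3.4(3), iterating Lemma 4.3 therefore gives

$$K_iC_i=\bigcap_{\bar p\,:\,p_1=i}K_{p_1}\circledcirc^{\le\delta(p_1,p_2)}K_{p_2}\cdots\circledcirc^{\le\delta(p_{n-1},p_n)}K_{p_n}\psi.$$

Each $z_{\bar p}$ persists once it holds, so each $\circledcirc^{\le\varepsilon}$ here may be replaced by "exactly $\varepsilon$ time units from now". This is the constructive description of δ-common knowledge in [5, Chapter 8].

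**Centipedes in arbitrary solutions.** By [5, Theorem 6.34], in any solution, $z_{\bar p}$ holds when $p_1$ responds. Neither full information nor a shared clock is assumed. In our terms, the induction used there reads as follows.

Let $p_1$ respond at $(r,t)$, and take $r'$ from Lemma 4.1(1) with $\theta=\theta_1$ and $h=\max_m t_m$. Then $p_1$ responds at $t$ in $r'$. So $r'$ is triggered and, if $n>1$, agent $p_2$ responds in it by $t_2$. Thus $\mathit{ND}(r')$ contains a centipede for $(\theta_2,\dots,\theta_n)$, directly if $n=1$ and by induction otherwise. As in Lemma 4.3, it is a centipede in $\pi_{\theta_1}(\mathit{ND}(r))$, and Lemma 4.2 applies.

## 7 Discussion

Iterating Lemma 4.2 shows that a run $r$ contains a centipede for $(\theta_1,\dots,\theta_n)$ exactly when the trigger belongs to

$$\pi_{\theta_n}\bigl(\cdots\pi_{\theta_1}(\mathit{ND}(r))\cdots\bigr).$$

This is the deletion procedure of Example 1.1. Nested knowledge quantifies over all chains of indistinguishable runs, while a centipede asks for some chain of events. Given full information and a shared clock, both are decided by this one decreasing sequence of sets.

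## Appendix A: Continuous Time

In continuous time, agents may also set timers, whose rings are deterministic local events. Runs can no longer be generated step by step, so [5, Appendix A] postulates that enough runs exist. We use two of its axioms, which apply to every run $r$ and node $\theta=(i,t)$.

- **No extrasensory perception.** Some run has the initial states of $r$, and has exactly $\pi_\theta(\mathit{ND}(r))$ as its ND events up to time $t$. In this run, $i$ has the same state and actions at $t$ as in $r$.
- **No foresight.** For every $d\in\mathbb T$, some run agrees with $r$ through time $t$ and has no later input, and each of its later early deliveries takes at least $d$ time units.

Lemma 4.1(1) follows by applying the first axiom to $r$, and then the second, with $d=h+1$, to the resulting run.

The last sentence of the first axiom is not part of its wording in [5]. The thesis uses it, and regards it as a consequence of the definition of a run (Section 6.2 there). It excludes only a discrepancy between the two runs, within the causal past of $\theta$, that has no first instant. At a first instant, the ND events would agree by the first sentence of the axiom, and the other deliveries and the timer rings would be determined by earlier nodes of that past. Since continuous time does not guarantee a first instant, we list this clause explicitly as an assumption.
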